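# SHARP CONDITIONS FOR MIXING THE NEWTON AND GRADIENT DIRECTIONS IN A CONTINUOUS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the differential equation whose velocity is a convex combination of the Newton direction and the negative gradient. The Newton weight $\alpha(\lambda)$ depends on the smallest Hessian eigenvalue $\lambda$. It vanishes for $\lambda\le0$, is locally Lipschitz for $\lambda>0$, and stays away from $1$ as $\lambda\downarrow0$. We prove that all bounded trajectories converge for all real analytic functions on $\mathbb R^n$ if and only if $n\le2$ or $\alpha(\lambda)=O(\lambda)$. One coercive polynomial in three variables is a counterexample for all remaining weights, including the plain average. For the weight of Zhang, Kelley and Liao, with thresholds $\delta_1<\delta_2$, trajectories of an analytic function in a compact set have length $O(\delta_2^{-1/2})$ as $\delta_2\to0$. For fixed $\delta_1/\delta_2$, an explicit sextic attains this order, and strictly convex polynomials come arbitrarily close to the exponent. The minimizer reached from a fixed starting point can also fail to have a limit as the thresholds tend to zero.

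**Key words:** *unconstrained optimization, continuous method, Newton direction, Łojasiewicz inequality, trajectory length*

**Mathematics Subject Classification:** *65K10, 34D05, 90C30*

## 1 Introduction

Consider the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x) \tag{1.1}$$

for a real analytic function $f$. A continuous method for (1.1) follows the solution of a differential equation and returns its limit. Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$, and let $\lambda$ be the smallest eigenvalue of $H$. The two classical velocities are $d_G=-g$ and $d_N=-H^{-1}g$.

Each behaves well on its own. Łojasiewicz [8] proved that bounded trajectories of $\dot x=d_G$ converge, and their lengths are uniformly bounded on compact sets (see Kurdyka [6]). A trajectory of $\dot x=d_N$ satisfies $g(x(t))=e^{-t}g(x_0)$. It therefore lies on a semianalytic curve, and converges if it is bounded and defined for all $t\ge0$. Analyticity matters in both cases. See Palis and de Melo [9] for a nonconvergent smooth gradient trajectory, and Bolte and Pauwels [2] for a nonconvergent Newton trajectory of a nonanalytic convex function.

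Since $d_N$ need not exist or point downhill, the two directions are often combined. Shi [12] did so in discrete time, and di Serafino, Toraldo and Viola [3] choose the combination to keep its angle with $d_G$ away from $\pi/2$. In continuous time, Zhang, Kelley and Liao [13] proposed

$$\dot x=d(x):=\alpha(\lambda)\,d_N+(1-\alpha(\lambda))\,d_G,\qquad x(0)=x_0, \tag{1.2}$$

with the weight

$$\alpha(\ell)=\min\Big\{1,\max\Big\{0,\frac{\ell-\delta_1}{\delta_2-\delta_1}\Big\}\Big\},\qquad 0<\delta_1<\delta_2. \tag{1.3}$$

They proved convergence to a single stationary point when $f$ is analytic, bounded below, and has bounded level set components. Their proof uses the fact that (1.2) is exactly steepest descent near a degenerate stationary point. They also suggested that theory favors small thresholds, and that the difficulty with very small ones is numerical.

Since both ingredients converge, one might expect every mixture to converge, with the cut-off serving only to keep the equation well defined. We ask how much of the cut-off is needed, and what happens as it is removed. For the weights specified in Section 2, the answers are as follows.

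- Bounded trajectories converge for all analytic $f$ exactly when $n\le2$ or $\alpha(\ell)=O(\ell)$ (Theorem 3.1). In particular, $\dot x=\frac12(d_N+d_G)$ fails to converge for a coercive polynomial on $\mathbb R^3$ and an open set of starting points, although $H$ remains positive definite.
- For (1.3) and the same polynomial, the limit reached from a suitable fixed point runs infinitely often around a closed curve of minimizers as $\delta_2\to0$ with $\delta_1/\delta_2$ fixed (Theorem 4.1).
- For (1.3) with $\delta_1/\delta_2$ fixed, the worst growth of trajectory length in a compact subset of $\mathbb R^3$ has order exactly $\delta_2^{-1/2}$. Convexity does not improve the exponent (Theorems 2.2 and 4.2).

The condition $\alpha(\ell)=O(\ell)$ implies the angle condition of Absil, Mahony and Andrews [1] on compact sets. Its sufficiency and the upper length bound are thus standard, and we include a short proof. Our contributions are the necessity, the planar theorem, and the lower bounds. Earlier lower bounds on length include those of Gupta, Balakrishnan and Ramdas [5] for gradient flows of increasingly ill-conditioned functions, and Ryu's infinitely long Nesterov trajectory [10]. Here the objective is a fixed polynomial, and the growth is caused by the mixing alone.

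Section 2 gives the assumptions and the upper bound. Section 3 classifies the convergent weights, and Section 4 treats small thresholds. Section 5 contains concluding remarks. Two proofs are deferred to the Appendix.

## 2 Weighted Continuous Newton-type Methods

We use the following hypotheses throughout.

**Assumptions:**

(a) $f$ is real analytic on $\mathbb R^n$.

(b) $\alpha:\mathbb R\to[0,1]$ vanishes on $(-\infty,0]$ and is locally Lipschitz on $(0,\infty)$.

(c) $\limsup_{\ell\downarrow0}\alpha(\ell)<1$.

The Newton term in (1.2) is omitted where $\alpha=0$. A *trajectory* is a locally absolutely continuous curve satisfying (1.2) almost everywhere. Since $\lambda$ is locally Lipschitz, so is $d$ on $\{\lambda>0\}$. For (1.3), $d$ is locally Lipschitz on $\mathbb R^n$. Assumption (c) is needed only for the nonconvergence result.

Set

$$w(\ell)=\alpha(\ell)/\ell\ \ (\ell>0),\qquad w(\ell)=0\ \ (\ell\le0),\qquad W=\sup w.$$

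Then $W<\infty$ if and only if $\alpha(\ell)=O(\ell)$ as $\ell\downarrow0$. The weight (1.3) has $W=1/\delta_2$. Norms are Euclidean, and $c,C$ denote positive constants that may change between occurrences. Along a trajectory,

$$\dot g=-\alpha g-(1-\alpha)Hg. \tag{2.1}$$

**Lemma 2.1** ([7]). *Every $\bar x\in\mathbb R^n$ has a neighborhood on which $\|g(x)\|\ge c|f(x)-f(\bar x)|^{\vartheta}$ for some $c>0$ and $\vartheta\in(0,1)$.*

**Theorem 2.2.** *Let $K$ be compact. There is a constant $C$, depending only on $f$ and $K$, such that every trajectory arc in $K$ satisfies*

$$\int\|g\|\,dt\le C,\qquad \int\|\dot x\|\,dt\le C\sqrt{1+W}.$$

*Along every bounded trajectory on $[0,\infty)$ we have $g\to0$. If $W<\infty$, such a trajectory converges.*

*Proof.* Write $\dot x=-Mg$ with $M=\alpha H^{-1}+(1-\alpha)I$. On $K$ we have $m_0I\preceq M\preceq(1+W)I$, where $1/m_0=\max\{1,\max_K\|H\|\}$. Since $-\dot f=g^\top Mg$,

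$$m_0\|g\|^2\le-\dot f,\qquad \|g\|\,\|\dot x\|\le-\sqrt{(1+W)/m_0}\;\dot f, \tag{2.2}$$

the second inequality being used only when $W<\infty$.

A finite cover by the neighborhoods of Lemma 2.1 gives a finite set $F\subset\mathbb R$ and $\vartheta<1$ with $\|g\|\ge c\operatorname{dist}(f,F)^\vartheta$ on $K$. Almost everywhere on the set of times with $f(x(t))\in F$, we have $\dot f=0$, hence $g=0$ and $\dot x=0$. At the other times, divide (2.2) by $\|g\|$ and integrate. Both bounds follow because $f(x(t))$ is monotone and $\operatorname{dist}(\cdot,F)^{-\vartheta}$ is locally integrable.

By (2.1), $\dot g$ is integrable along with $g$, so $g\to0$. Finite length gives convergence. □

## 3 Convergence Analysis

**Theorem 3.1.** *Let $\alpha$ satisfy (b) and (c), and let $n\ge1$. The following are equivalent.*

*(i) For every real analytic $f$ on $\mathbb R^n$, every bounded trajectory of (1.2) on $[0,\infty)$ converges.*

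*(ii) Either $n\le2$, or $\alpha(\ell)=O(\ell)$ as $\ell\downarrow0$.*

The implication from (ii) to (i) consists of Theorem 2.2 and the next result.

**Theorem 3.2.** *Under (a) and (b), if $n\le2$, every bounded trajectory on $[0,\infty)$ converges to a stationary point.*

*Proof.* See the Appendix. □

The converse uses the torsion of a space curve. Let $f\ge0$ be analytic on $\mathbb R^3$ and vanish on an embedded closed analytic curve $\Gamma$, with arc length parametrization $\gamma(s)$ and curvature $\kappa>0$. Its Frenet frame and torsion satisfy

$$T'=\kappa N,\qquad N'=-\kappa T+\tau B,\qquad B'=-\tau N.$$

Let $A(s)$ be the matrix of $H(\gamma(s))$ on the normal plane, in the basis $(N,B)$.

**Definition 3.3.** We call $\Gamma$ a *twisted curve of minimizers* if, for every $s$, the matrix $A$ is positive definite and, with $J=A^{-1}$,

$$\tau>0,\qquad A_{12}>0,\qquad Q_0:=-\tfrac12J_{22}'-\tau J_{12}>0. \tag{3.1}$$

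**Lemma 3.4.** *There is a nonnegative coercive polynomial on $\mathbb R^3$ with a twisted curve of minimizers.*

*Proof.* See the Appendix. □

Near such a curve, $\lambda$ changes sign where $g$ is almost parallel to $B$. There the gradient term and the Newton term push $\lambda$ in opposite directions. The Newton term acts by moving $x$ along $\Gamma$, so a balance between them forces tangential motion whose average speed does not tend to zero. This resembles sliding motion in the sense of Filippov [4], although we need no discontinuous equation.

Fix a thin closed tube around $\Gamma$, with coordinates $x=\gamma(s)+y_1N+y_2B$. On it, $\|y\|$, $\|g\|$ and $\sqrt f$ are comparable. Along a trajectory we lift $s$ to a real variable. Inside the tube, define

$$\xi=\frac{\lambda}{\|g\|},\qquad \Sigma_\pm=\{x:\ 0<\|g\|\le\rho,\ |\xi|\le\eta,\ \pm g^\top B>0\}.$$

**Lemma 3.5.** *Let $\Gamma$ be a twisted curve of minimizers and let $\bar\alpha\in(0,1)$. There are $\eta,\rho,c,C>0$, independent of the weight, such that $|g^\top B|\ge\|g\|/2$ on $\Sigma_\pm$ and the following holds. At each point of $\Sigma_\pm$ where $\alpha(\lambda)\le\bar\alpha$, the derivatives along (1.2) satisfy*

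$$\pm\dot\xi=k_1-k_2\nu,\qquad \nu=k_3\,w(\lambda)\|g\|^2, \tag{3.2}$$

$$\frac d{dt}\|g\|=-k_4\|g\|,\qquad |\dot s-\nu|\le C\|g\|^2, \tag{3.3}$$

*with numbers $k_1,\dots,k_4\in[c,C]$.*

*Proof.* Write $g=qT+p_1N+p_2B$ and $r=\|p\|$. Since $f=\frac12y^\top Ay+O(\|y\|^3)$, we have $p=Ay+O(\|y\|^2)$. Thus $(s,p)$ are coordinates near $\Gamma$. Differentiating $f$ in $s$ at fixed $y$ gives

$$(1-\kappa y_1)q+\tau(y_1p_2-y_2p_1)=\tfrac12y^\top A'y+O(r^3).$$

Hence $q=Q+O(r^3)$, with a smooth remainder, where

$$Q=-\tfrac12p^\top J'p+\tau\big((Jp)_2\,p_1-(Jp)_1\,p_2\big).$$

This quadratic form equals $Q_0$ at $p=(0,\pm1)$.

Introduce the vector fields

$$X=p_1\partial_{p_1}+p_2\partial_{p_2},\qquad V=\partial_s+(\tau p_2-\kappa q)\partial_{p_1}-\tau p_1\partial_{p_2}.$$

Differentiating $g$ along them and using the Frenet equations, we get

$$HX=g+(Xq-q)T,\qquad HV=\mu T,\qquad \mu=Vq-\kappa p_1=-\kappa p_1+O(r^2). \tag{3.4}$$

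The matrix $H$ sends $V,\partial_{p_1},\partial_{p_2}$ to $\mu T$, $N+q_{p_1}T$, $B+q_{p_2}T$. The first triple has determinant $1/\det A+O(r)$, and the second has determinant $\mu$. The two larger eigenvalues of $H$ have product $\det A+O(r)$. Therefore $\lambda=\mu(1+O(r))$. Also, $\lambda$ is a simple eigenvalue near $\Gamma$, hence smooth.

By (3.4), $d_N=-X+\mu^{-1}(Xq-q)V$ where $\lambda>0$. Since $Xq-q=Q+O(r^3)$,

$$d=-\alpha X+\nu V+(1-\alpha)d_G,\qquad \nu=w(\lambda)\big(Q+O(r^3)\big). \tag{3.5}$$

The gradient field satisfies

$$d_Gs=-\frac{q}{1-\kappa y_1}=O(r^2),\qquad d_Gp=-Ap+O(r^2).$$

As $Xs=0$ and $Vs=1$, the estimate for $\dot s$ follows.

Now put $p=r(\cos\varphi,\sin\varphi)$. The $p$-components of $X,V,d_G$ vanish at $p=0$. These fields therefore extend smoothly to $r=0$ in the coordinates $(s,\varphi,r)$, and are tangent to $\{r=0\}$. The functions $\|g\|/r$ and $\xi$ also extend smoothly, with values $1$ and $-\kappa\cos\varphi$.

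As $\eta,\rho\to0$, the set $\Sigma_\pm$ shrinks uniformly to the circle $\{r=0,\ \varphi=\pm\pi/2\}$. This gives the bound on $g^\top B$. On that circle, $X\varphi=0$, $V\varphi=-\tau$ and $d_G\varphi=A_{12}$, so

$$X\xi=0,\qquad V\xi=\mp\kappa\tau,\qquad d_G\xi=\pm\kappa A_{12}.$$

There we also have $Q/r^2=Q_0$ and $g^\top Hg/\|g\|^2=A_{22}>0$. By continuity, (3.1) and $1-\alpha\ge1-\bar\alpha$, formula (3.5) yields (3.2) for small $\eta,\rho$. Formula (2.1) yields the first part of (3.3). □

The lemma remains true if $\rho$ is decreased. Wherever it applies,

$$\dot\lambda=\|g\|(\dot\xi-k_4\xi). \tag{3.6}$$

Suppose it applies along a trajectory throughout $[0,t]$. Since $|\xi|\le\eta$, integration of (3.2) and (3.3) gives

$$e^{-Ct}\le\frac{\|g(x(t))\|}{\|g(x_0)\|}\le e^{-ct},\qquad ct-C\le s(t)-s(0)\le Ct+C. \tag{3.7}$$

It remains to keep trajectories in these regions.

**Theorem 3.6.** *Let $f$ have a twisted curve of minimizers $\Gamma$. Let $\alpha$ satisfy (b) and (c), with $W=\infty$. There is a nonempty open set $U$ such that each trajectory starting in $U$ is unique, exists for all $t\ge0$, and is bounded. Along it, $H$ is positive definite and $f$ tends to zero exponentially. Its $\omega$-limit set is all of $\Gamma$.*

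*Proof.* Apply Lemma 3.5 with $\limsup_{\ell\downarrow0}\alpha(\ell)<\bar\alpha<1$. Decrease $\rho$ so that $\alpha(\ell)\le\bar\alpha$ for $\ell\le\eta\rho$, and let

$$U=\{x\in\Sigma_-:\ 0<\xi<\eta,\ \|g\|<\rho\}.$$

This set is open and nonempty, and on it $\lambda>0$ and $\dot\xi=k_2\nu-k_1$. Since $w(\lambda)\le1/\lambda$, we have $\nu\le C\rho/\xi$. After decreasing $\rho$ again, $\dot\xi<0$ wherever $\xi\ge\eta/2$.

Let $[0,t_1)$ be the maximal interval of existence in $U$, and suppose $t_1<\infty$. On this interval $\xi\le\max\{\xi(x_0),\eta/2\}$, and $\|g\|$ decreases but stays above some $\rho_1>0$. By (3.2) and (3.6),

$$\dot\lambda\ge\|g\|\big(c\,w(\lambda)\rho_1^2-C\big).$$

The function $w$ is unbounded near zero. We can therefore choose $\lambda_*\in(0,\lambda(x_0))$ at which the right side is positive. The trajectory cannot cross this level downward. It thus stays in a compact subset of $U$, which contradicts maximality.

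Hence (3.7) holds for all $t$. The trajectory approaches $\Gamma$ exponentially while $s(t)\to\infty$, so every point of $\Gamma$ is a limit point. □

*Proof of Theorem 3.1.* Suppose (ii) fails. For $n=3$, apply Lemma 3.4 and Theorem 3.6. For $n>3$, add $\frac12\|x'\|^2$ to the polynomial, where $x'\in\mathbb R^{n-3}$. Near $\Gamma$ the smallest eigenvalue is unchanged, and the new coordinates obey $\dot x'=-x'$. Thus (i) fails. □

The polynomial does not depend on the weight. It serves equally for $\alpha(\ell)=\frac12$ and for a weight equal to $\ell\log(1/\ell)$ near zero.

## 4 Small Thresholds

In this section $\alpha$ is given by (1.3). Each bounded trajectory on $[0,\infty)$ then converges, and we study the dependence on the thresholds.

### 4.1 The Limit Point

**Theorem 4.1.** *Let $f$ have a twisted curve of minimizers $\Gamma$. There is a nonempty open set of points $x_0$ with the following property. For all sufficiently small $\delta_2$ and all $\delta_1\in(0,\delta_2)$, the trajectory converges to $\gamma(s_\infty)$, where $s_\infty=\lim s(t)$ satisfies*

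$$c\log(1/\delta_2)\le s_\infty-s(0)\le C\log(1/\delta_2). \tag{4.1}$$

*For each fixed ratio $\delta_1/\delta_2$ and each $z\in\Gamma$, the limit equals $z$ along a sequence of thresholds tending to zero.*

*Proof.* Use Lemma 3.5 with $\bar\alpha=\frac12$, and take $x_0\in\Sigma_+$ with $-\eta<\xi<0$ and $\|g\|<\rho$. For small $\rho$, the value $f(x_0)$ is below the minimum of $f$ on the boundary of the tube. The trajectory therefore stays in the tube, and converges to a point of $\Gamma$ by Theorem 2.2.

Put $\lambda_*=(\delta_1+\delta_2)/2$, so that $\alpha(\lambda_*)=\frac12$ and $w(\lambda_*)\ge1/(2\delta_2)$. Fix a large constant $L$. For small $\delta_2$, let $t_1$ be the first time at which $\|g\|=L\sqrt{\delta_2}$. We claim that the trajectory stays in $\Sigma_+\cap\{\lambda\le\lambda_*\}$ until $t_1$. There $\|g\|$ decreases, and the remaining ways to exit are excluded as follows.

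- At $\xi=-\eta$ we have $\nu=0$, so $\dot\xi>0$.
- At $\lambda=\lambda_*$ we have $\nu\ge cL^2$. For large $L$, (3.2) and (3.6) give $\dot\lambda<0$.
- The value $\xi=\eta$ is not reached, because $\xi\le\lambda_*/\|g\|\le\sqrt{\delta_2}/L$.

By (3.7), both $t_1$ and $s(t_1)-s(0)$ are comparable to $\log(1/\delta_2)$.

Since $\|g\|$ and $\sqrt f$ are comparable in the tube, integration of (2.2) gives

$$|s_\infty-s(t)|\le C\int_t^\infty\|\dot x\|\,dt'\le C\delta_2^{-1/2}\sqrt{f(x(t))}. \tag{4.2}$$

At $t=t_1$ the right side is bounded independently of the thresholds. This proves (4.1).

For fixed $t$, the values $s(t)$ and $f(x(t))$ depend continuously on the thresholds. As $f(x(t))\to0$, (4.2) shows that $s_\infty$ does too. The last assertion follows from (4.1) and the intermediate value theorem. □

### 4.2 The Length

Much faster growth occurs away from stationary points. Write $x=(u,v,z)$ and consider

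$$f_0(u,v,z)=\tfrac12(u-1)^2+\tfrac12(1+2v^2)(z-uv)^2. \tag{4.3}$$

**Theorem 4.2.** *Fix $\theta\in(0,1)$ and let $\delta_1=\theta\delta_2$.*

*(i) There are $\sigma,t_*,c>0$ such that, for all small $\delta_2$, the trajectory of $f_0$ from $(0,\sigma,0)$ stays in the unit ball on $[0,t_*]$ and has length at least $c\,\delta_2^{-1/2}$ on this interval.*

*(ii) For every $\beta>0$ there is a coercive, strictly convex polynomial on $\mathbb R^3$ which, for all small $\delta_2$, has a trajectory arc in the unit ball of length at least $\delta_2^{-1/2+\beta}$. The starting point of this arc may depend on $\delta_2$.*

We first compute the two directions for $f_0$. Put

$$a=1+2v^2,\quad b=\frac1a,\quad p=a(z-uv),\quad D=-\tfrac12b''-1=\frac{2-12v^2}{a^3}-1.$$

For $|v|\le\frac1{10}$, the function $D$ decreases in $v^2$ and lies in $[\frac12,1]$. In the coordinates $(u,v,p)$,

$$g=\big(u-1-vp,\ -up-\tfrac12b'p^2,\ p\big).$$

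The Jacobian determinant of this expression is $Dp^2$, so $\det H=aDp^2$. The $(u,z)$ block of $H$ is positive definite, since $H_{zz}=a$ and the block has determinant $a$. Taking its Schur complement shows that

$$\nabla^2f_0\succeq0\quad\text{for }|v|\le\tfrac1{10}. \tag{4.4}$$

At $p=0$ we have $H=e_1e_1^\top+a\zeta\zeta^\top$ with $\zeta=(-v,-u,1)^\top$. Its two nonzero eigenvalues have product $a(1+u^2)$. Thus, for $|u|\le\frac12$, $|v|\le\frac1{10}$ and small $p$,

$$\lambda=\frac{Dp^2}{1+u^2}\,(1+O(p)). \tag{4.5}$$

Solving $\dot g=-g$ and $\dot x=-g$, respectively, gives

$$d_N:\quad \dot u=1-u+p\dot v,\qquad \dot v=\frac{1-u-\frac12b'p}{Dp},\qquad \dot p=-p, \tag{4.6}$$

$$d_G:\quad \dot u=1-u+O(p),\qquad \dot v=O(p),\qquad \dot p=-(1-u)av+O(p). \tag{4.7}$$

The Newton term moves $v$ rapidly according to the sign of $p$, and the gradient term drives $p$ against the sign of $v$. The following lemma measures the resulting oscillation. Let $\varepsilon=\sqrt{\delta_2}$, and let $d_0$ be the field (1.2) of $f_0$.

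**Lemma 4.3.** *There are $\sigma_0,c_1,c,C>0$, depending only on $\theta$, with the following property. Suppose $4\varepsilon\le\sigma\le\sigma_0$, and the field $d$ of an analytic function satisfies $\|d-d_0\|\le\varepsilon$ on the ball $\|x\|\le2\sigma$. Then its trajectory from $(0,\sigma,0)$ stays in this ball on $[0,c_1\sigma^2]$, and has length at least $c\sigma^4/\varepsilon-C$ on this interval.*

*Proof. Step 1: rescaling.* Write $\alpha(\ell)=\psi(\ell/\varepsilon^2)$, where the Lipschitz function $\psi$ depends only on $\theta$. Set

$$y=v^2,\qquad P=\frac{p}{\varepsilon\sqrt{1+u^2}},\qquad \omega=\frac{1-u}{\varepsilon\sqrt{1+u^2}},\qquad \Psi(y,P)=\psi(DP^2).$$

Let $P_1=\sqrt{(1+\theta)/2}$. Since $D=1$ at $y=0$, we can choose $y_0\in(0,\frac1{100}]$ with $\Psi(y_0,P_1)>0$. We work in

$$\mathcal R=\{|u|\le\tfrac12,\ y\le y_0,\ |P|\le P_1,\ \|x\|\le2\sigma\}.$$

There $\Psi\le\frac12$, and $\omega$ is comparable to $1/\varepsilon$. By (4.5), $\alpha=\Psi+O(\varepsilon)$. If $\sigma_0$ is small, both $\alpha$ and $\Psi$ vanish for $P^2\le\theta/2$, so also $\alpha/P=\Psi/P+O(\varepsilon)$. These quotients are taken to be zero at $P=0$. Equations (4.6) and (4.7) now give

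$$\dot u=O(1),\qquad \dot v=\frac{\omega\Psi}{DP}+O(1),\qquad \dot P=-\omega(1-\Psi)av+O(1). \tag{4.8}$$

The perturbation $d-d_0$ is absorbed in the remainders.

*Step 2: a slowly varying quantity.* Define

$$h(y,P)=\frac{2\Psi}{(1-\Psi)aDP}.$$

Extend $h$ and $\Psi$ to $y\in\mathbb R$ by projecting $y$ onto $[0,y_0]$. For $|P|\le P_1$, the function $h$ is bounded and Lipschitz, and satisfies $Ph\ge0$ and $\Psi\le|h|\le C\Psi$. By (4.8),

$$\dot y+h\dot P=O(1). \tag{4.9}$$

Given $(y,P)$, let $Y$ solve $Y'(\varsigma)=-h(Y(\varsigma),\varsigma)$ with $Y(P)=y$, and put $E(y,P)=Y(0)$. The function $E$ is Lipschitz and is constant on the graph of every such solution. Between $0$ and $P$ we have $Y\ge y$. Moreover, $\Psi$ is nonincreasing in $y$ and nondecreasing in $|P|$. Hence, for $y\ge0$,

$$y\le E\le y+C\Psi,\qquad E(y,\pm P_1)\ge c_0:=\int_0^{P_1}\Psi(y_0,\varsigma)\,d\varsigma>0. \tag{4.10}$$

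Let $Y$ be the solution through the point occupied by the trajectory at time $t$. The change of $E$ from $t$ to $t+\Delta$ is at most

$$C\,|y(t+\Delta)-Y(P(t+\Delta))|=C\,|\dot y+h\dot P|\,\Delta+o(\Delta).$$

By (4.9), $|\dot E|\le C$ almost everywhere while the trajectory is in $\mathcal R$.

Initially $E=\sigma^2$ and $u=0$. Choose $c_1\le1$ so small that, until exit from $\mathcal R$ or time $t_*=c_1\sigma^2$,

$$\sigma^2/2\le E\le2\sigma^2,\qquad |u|\le\sigma^2.$$

Require $2\sigma_0^2<\min\{y_0,c_0\}$. Then (4.10) gives $y\le2\sigma^2<y_0$ and $|P|<P_1$. Also $|z|\le|uv|+|p|\le2\sigma^3+2\varepsilon<\sigma$, so $\|x\|<2\sigma$. The trajectory therefore stays in $\mathcal R$ until $t_*$.

*Step 3: the length.* Let $S=\int_0^{t_*}\omega\Psi\,dt$. By (4.8),

$$\frac d{dt}(vP)=\frac{\omega\Psi}{D}-\omega(1-\Psi)ay+O(1).$$

Since $vP$ is bounded, integration gives $\int_0^{t_*}\omega y\,dt\le C(S+1)$. With (4.10), this yields

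$$\frac{c\sigma^4}{\varepsilon}\le\int_0^{t_*}\omega E\,dt\le C(S+1).$$

Finally $D|P|\le1$, so (4.8) gives $\int_0^{t_*}|\dot v|\,dt\ge S-C$. □

*Proof of Theorem 4.2.* Part (i) is Lemma 4.3 with $d=d_0$ and $\sigma=\sigma_0$.

For (ii), take an integer $m\ge4$ with $5/(m-1)<\beta$, and set $f=f_0+L\|x\|^{2m}$. We have $\nabla^2\|x\|^{2m}\succeq2m\|x\|^{2m-2}I$, while $\|\nabla^2f_0\|\le C\|x\|^{2m-2}$ for $|v|\ge\frac1{10}$. Together with (4.4), this shows that for large $L$ the Hessian of $f$ is positive definite outside the origin. Thus $f$ is strictly convex. It is coercive because $f_0\ge0$.

As a function of the symmetric matrix $H$, the matrix $M=\alpha H^{-1}+(1-\alpha)I$ has norm at most $1+\varepsilon^{-2}$ and Lipschitz constant $O(\varepsilon^{-4})$. Indeed, $\alpha$ has Lipschitz constant $O(\varepsilon^{-2})$, and $\|H^{-1}\|\le1/(\theta\varepsilon^2)$ wherever $\alpha>0$. On $\|x\|\le2\sigma$, the gradients and Hessians of $f$ and $f_0$ differ by $O(\sigma^{2m-2})$. Consequently

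$$\|d-d_0\|\le C\varepsilon^{-4}\sigma^{2m-2}$$

on that ball. For a small constant $c_2$ and all small $\varepsilon$, Lemma 4.3 applies with $\sigma=c_2\varepsilon^{5/(2m-2)}$. It gives length at least $c\,\delta_2^{-1/2+5/(m-1)}-C$, which proves (ii). □

**Remark 4.4.** For each convex polynomial in (ii), pure gradient arcs in the unit ball have uniformly bounded length, by Theorem 2.2 with $\alpha=0$. So do pure Newton arcs, because they form a bounded semialgebraic family of simple curves. The growth in (ii) occurs only for the mixture.

## 5 Concluding Remarks

In three or more variables, and under (b) and (c), convergence for all analytic objectives requires the Newton weight to vanish at least linearly with the smallest eigenvalue. Linear vanishing is also enough, so the lower threshold $\delta_1$ can be set to zero without losing convergence of bounded trajectories. The upper threshold $\delta_2$ controls the length, and decreasing it can lengthen the exact trajectory without bound. This cost is present before any discretization.

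Our classification does not cover weights with $\limsup_{\ell\downarrow0}\alpha(\ell)=1$ when $n\ge3$. We have also not determined whether planar lengths are bounded uniformly in the thresholds, or whether a convex polynomial can attain the exponent $1/2$ exactly.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005) 531–547.

[2] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022) 553–603.

[3] D. di Serafino, G. Toraldo and M. Viola, Using gradient directions to get global convergence of Newton-type methods, arXiv:2004.00968.

[4] A.F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.

[5] C. Gupta, S. Balakrishnan and A. Ramdas, Path length bounds for gradient descent and flow, *J. Mach. Learn. Res.* 22 (2021), arXiv:1908.01089.

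[6] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998) 769–783.

[7] S. Łojasiewicz, *Ensembles semi-analytiques*, Inst. Hautes Études Sci., Bures-sur-Yvette, 1965.

[8] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, in *Seminari di Geometria 1982–1983*, Università di Bologna, 1984, pp. 115–117.

[9] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*, Springer, New York, 1982.

[10] E.K. Ryu, Nesterov flow may travel infinitely long to converge to a minimizer, arXiv:2604.06651.

[11] H. Seifert, Algebraische Approximation von Mannigfaltigkeiten, *Math. Z.* 41 (1936) 1–17.

[12] Y. Shi, A globalization procedure for solving nonlinear systems of equations, *Numer. Algorithms* 12 (1996) 273–286.

[13] L.-H. Zhang, C.T. Kelley and L.-Z. Liao, A continuous Newton-type method for unconstrained optimization, *Pac. J. Optim.* 4 (2008) 259–277.

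## Appendix

**Proof of Theorem 3.2.** The case $n=1$ reduces to $n=2$ by adding $Lx_2^2$ with $L$ large and taking $x_2=0$. Let $n=2$, and normalize $\lim f(x(t))=0$. If this value is reached in finite time, the trajectory is then constant by (2.2). So assume $f(x(t))>0$ for all $t$.

By Theorem 2.2,

$$\int_{t_0}^\infty\|g\|\,dt\to0\quad(t_0\to\infty). \tag{A.1}$$

The $\omega$-limit set $\Omega$ is compact and connected, $f$ and $g$ vanish on it, and $\operatorname{dist}(x(t),\Omega)\to0$. Suppose $\Omega$ is not a point. The zero set of a nonzero analytic function in the plane is a locally finite graph whose open edges are regular analytic arcs [7]. Hence $\Omega$ is a finite union of arcs.

Near an interior point of such an arc, use the arc length $s$ and the signed distance $y$ as coordinates. A *box* is a small coordinate rectangle centered at such a point. During visits to a box, $y\ne0$, and $y\to0$ as $t\to\infty$. Call a box a *trap* if the variation of $s$ on any time interval spent in it after $t_0$ is $o(1)$ as $t_0\to\infty$. There are no traps. Otherwise, after a sufficiently late and close approach to the center, the trajectory would remain in the box and converge to that center.

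*Step 1: the arcs are straight.* Suppose not. We can then choose a box in which the curvature $\kappa$ of the arc does not vanish and $f=y^k(a(s)+O(y))$, with $a$ nowhere zero and $k\ge2$. In the tangent and normal frame,

$$g_T=O(y^k),\qquad g_N=kay^{k-1}+O(y^k),$$

$$H_{TT}=-\kappa kay^{k-1}+O(y^k),\quad H_{TN}=O(y^{k-1}),\quad H_{NN}=k(k-1)ay^{k-2}+O(y^{k-1}).$$

Thus $\det H=-\kappa k^2(k-1)a^2y^{2k-3}(1+O(y))$. By Cramer's rule, $d_N$ has tangential component $O(y)$ and normal component $-y/(k-1)+O(y^2)$. It follows that

$$|\dot s|\le C(\alpha|y|+\|g\|),\qquad \frac d{dt}|y|\le-c\alpha|y|+\|g\|.$$

Eliminating $\alpha|y|$ and using (A.1) shows that the box is a trap, a contradiction.

So $\Omega$ is a finite union of segments. By analyticity, $f$ vanishes on the full lines containing them. The trajectory cannot meet these lines, so it stays in one convex polygonal component $\Pi$ of their complement, and $\Omega\subset\partial\Pi$. Therefore $\Omega$ is either a simple arc or the entire boundary of a bounded polygon. Along any edge, we now use Cartesian coordinates $(s,y)$ with $\Pi\subset\{y>0\}$.

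*Step 2: $\Omega$ is not a simple arc.* Where $H\succ0$, the $s$-component of $d_N$ has the sign of $f_{sy}f_y-f_{yy}f_s$. This analytic function is either identically zero or of the form $y^j(b(s)+O(y))$ with $b\not\equiv0$. It therefore does not change sign in the upper half of some box. After reversing $s$ if necessary, we have $\dot s\ge-\|g\|$ there. By (A.1), late crossings of this box from right to left are impossible. But a trajectory that approaches a simple arc and accumulates at both its ends must cross the box infinitely often in both directions.

*Step 3: $\Omega$ is not the boundary of a polygon.* Along the line of an edge, write $f=y^k(a(s)+O(y))$ with $a\not\equiv0$. Let $s_0$ be a vertex. The analytic function $f/y^k$ vanishes on the adjacent edge, so $a(s_0)=0$. Say $a(s)\sim a_0(s-s_0)^j$, with $a_0\ne0$ and $j\ge1$. We have

$$\det H=y^{2k-2}\big(k(k-1)aa''-k^2a'^2+O(y)\big),$$

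and, as $s\to s_0$,

$$k(k-1)aa''-k^2a'^2\sim a_0^2\,kj(1-k-j)(s-s_0)^{2j-2}<0.$$

Hence $H$ is indefinite in the upper half of a box near the vertex. There $\alpha=0$ and $|\dot s|\le\|g\|$, so this box is a trap.

All cases are contradictory, and $\Omega$ is a single stationary point. □

**Proof of Lemma 3.4.** Let $e_r=(\cos\phi,\sin\phi,0)$, $e_\phi=e_r'$ and $e_z=(0,0,1)$. For a large integer $k$, put

$$n_1=\cos(k\phi)e_r-\sin(k\phi)e_z,\qquad n_2=-\sin(k\phi)e_r-\cos(k\phi)e_z.$$

The closed curve $\gamma_0=e_r+n_1/k$ is embedded, since its polar angle is $\phi$. Its derivatives are

$$\gamma_0'=e_\phi+n_2+O(1/k),\qquad \gamma_0''=-kn_1+O(1),\qquad \gamma_0'''=-k^2n_2+O(k).$$

As $\det(e_\phi,n_1,n_2)=1$, we get $\det(\gamma_0',\gamma_0'',\gamma_0''')=k^3+O(k^2)$. Fix $k$ for which this is everywhere positive. The curvature and torsion of $\gamma_0$ are then positive.

On a closed tube around this curve, define

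$$h_0(\gamma_0+y_1N+y_2B)=(y_1+y_2,\ y_2).$$

For the function $\frac12\|h_0\|^2$,

$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad J=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},$$

so (3.1) holds with $Q_0=\tau$.

Following the approximation idea of Seifert [11], choose a polynomial map $h=(h_1,h_2)$ close to $h_0$ in $C^3$ on the tube. Take $L$ so that the tube lies in $\|x\|\le L/2$, and add $(\|x\|/L)^{2m}$ to $h_1$. For a large integer $m$, this change is arbitrarily small in $C^3$ on the tube and makes $h_1$ coercive. Thus $f=\frac12\|h\|^2$ is a nonnegative coercive polynomial.

By the implicit function theorem, the zeros of $h$ in the tube form an embedded closed analytic curve $\Gamma$ that is $C^3$-close to $\gamma_0$. Its curvature and torsion are $C^0$-close to the original ones, and its Frenet frame is $C^1$-close. On $\Gamma$ we have $H=Dh^\top Dh$, so $A$ is also $C^1$-close to the constant matrix above. Positive definiteness and the strict inequalities (3.1) therefore persist. □
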